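# Social Distancing Equilibria in Structured SI and SIR Populations: When Uniqueness Holds for Every Transmission Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-duration social-distancing games have a unique Nash equilibrium however the population is structured. Finitely many groups are coupled by a nonnegative transmission matrix, the infected recover at rate $\gamma\ge0$, only susceptibles distance, infection costs $1$, and there is no discounting. Spending at rate $c$ multiplies a person's risk by $\sigma(c)$, where $\sigma$ is continuous, convex, nonincreasing and nonconstant. We prove that the equilibrium is unique for every matrix, initial prevalence and duration if and only if $\sigma$ is threshold-linear, $\sigma(c)=(1-mc)^+$, with $\gamma m\le1$. The equilibrium is then found by one forward integration and attracts all best-response iterations. In every other case, an open set of games has at least three equilibria, although everyone has the same preferences. Two groups suffice if $\sigma$ is threshold-linear or never zero.

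We add two results for SI dynamics with positive initial prevalences. The one-group threshold-linear equilibrium is evolutionarily stable and socially optimal among all time-dependent strategies. For positive log-convex $\sigma$ and any matrix, at most one equilibrium gives every group an expected loss of at most $1-1/e$.

## 1 Introduction

Between the discovery of an outbreak and the arrival of a vaccine, voluntary distancing may be the only protection people have. Following Reluga (2010), it is often forecast by computing a Nash equilibrium of a differential game, in which each susceptible weighs a running cost of prevention against the risk of infection. Recent applications divide the population by age, place or activity (Aurell et al., 2022; Bremaud et al., 2024). Such a computation gives a definite forecast only if the game has no other equilibria.

Existence theorems are available for several of these games (Elie et al., 2020; Aurell et al., 2022), but much less is known about uniqueness. Elie et al. observe that the monotonicity methods of mean field game theory do not seem to apply. Without monotonicity, a finite-horizon game may have several solutions (Bardi and Fischer, 2019). Reluga (2013) and Schnyder et al. (2025) study uniqueness for well-mixed SIR epidemics with an infinite horizon and particular costs.

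The closest work is that of Olson and Reluga (2026). They prove uniqueness for a well-mixed SI epidemic of finite duration with the response $\sigma(c)=(1-mc)^+$. They also show that the equilibrium is an evolutionarily stable strategy (ESS) and a social optimum within a one-parameter family of delay strategies. They regard their response as a tractable first case, and ask under what conditions uniqueness fails.

Our goal is to answer this question for structured populations, under both SI and SIR dynamics and for all convex responses. In the undiscounted game of Section 2, with the cost of infection as the unit, Theorem 11 says the following.

> The equilibrium is unique for every transmission matrix, initial prevalence and duration if and only if $\sigma(c)=(1-mc)^+$ and $\gamma m\le1$.

The threshold-linear response is therefore the only one whose uniqueness survives arbitrary population structure. Recovery leaves this intact exactly as long as a day of illness costs no more than a day of complete isolation. To our knowledge, neither direction was previously known for structured populations.

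Several ingredients come from earlier work. We take the decision potential, and the idea of shooting on the initial shadow value, from Olson and Reluga, who credit the latter to Reluga (2013). Our best-response rule is an instance of the monotone case of optimal stopping (Chow et al., 1971), which Nutz (2018) used to remove the backward equation from a mean field game. The source of multiplicity is fatalism: people who expect high risk later protect themselves less now (Kremer, 1996; Auld, 2003). Our main task is to show that, outside the stated case, some population always makes fatalism self-fulfilling.

We first construct the game and characterize its best responses. We then prove uniqueness by reducing the threshold-linear game to delay strategies. Next we develop a test for multiple equilibria and apply it to all the remaining cases. The appendices treat evolutionary stability in the full strategy space, which Olson and Reluga left open, and uniqueness for log-convex responses when losses are moderate.

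## 2 Structured Distancing Game

The population consists of $n$ groups. Let $S_i$ and $I_i$ be the susceptible and infected fractions of group $i$, with $I_i(0)\in[0,1]$ and $S_i(0)=1-I_i(0)$. Given a nonnegative matrix $\beta$ and a recovery rate $\gamma\ge0$,

$$
\dot S_i=-u_i\lambda_iS_i,\qquad \dot I_i=u_i\lambda_iS_i-\gamma I_i,\qquad \lambda_i=\sum_j\beta_{ij}I_j. \tag{1}
$$

We call $\lambda_i$ the *risk* of group $i$ and $u_i(t)\in[0,1]$ its *exposure*. SI dynamics are the case $\gamma=0$. A vaccine ends the game at time $T\in(0,\infty)$.

A *response* is a continuous, convex, nonincreasing, nonconstant function $\sigma:[0,\infty)\to[0,1]$ with $\sigma(0)=1$. It is *threshold-linear* if $\sigma(c)=(1-mc)^+$ for some $m>0$.

A strategy is a measurable spending rate $c:[0,T]\to[0,\infty)$, followed until infection. Strategies that agree almost everywhere are identified. When the groups play $\bar c=(\bar c_1,\dots,\bar c_n)$, their exposures are $u_i=\sigma(\bar c_i)$. One member of group $i$ who plays $c$ does not affect (1), and has disutility

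$$
D_i(c,\bar c)=\int_0^T[c+\sigma(c)\lambda_i]\,p\,dt,\qquad \dot p=-\sigma(c)\lambda_ip,\quad p(0)=1. \tag{2}
$$

A profile $c^*$ is a *Nash equilibrium* if each $c_i^*$ minimizes $D_i(\cdot,c^*)$. The game of Olson and Reluga has $n=1$, $\beta=1$, $\gamma=0$ and a threshold-linear response.

**Table 1.** Further symbols, defined in Section 3.

| Symbol | Meaning |
|---|---|
| $W$ | One minus the optimal future disutility of a susceptible |
| $\Phi=\lambda W$ | Decision potential |
| $H(\phi)$ | Minimized running cost at potential $\phi$ |
| $\Sigma(\phi)$, $s(\phi)$ | Set of optimal exposures, and its largest element |
| $k$ | Running cost of perfect protection, possibly infinite |
| $J$, $\ell$ | Prevalence and risk multiplied by $e^{\gamma t}$ |

## 3 Preliminary analysis

For $\phi\ge0$, put

$$
H(\phi)=\min_{c\ge0}\{c+\phi\,\sigma(c)\}.
$$

The minimizers form a compact interval in $[0,\phi]$. Let $\Sigma(\phi)$ be its image under $\sigma$, and let $s(\phi)=\max\Sigma(\phi)$. The correspondence $\Sigma$ has interval values and a closed graph, and $\Sigma(0)=\{1\}$.

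The function $H$ is concave, nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$. Every element of $\Sigma(\phi)$ is a supergradient of $H$ at $\phi$. Hence $s$ is nonincreasing, $s(0+)=1$, and $H(\phi)=\int_0^\phi s$. Also $s\not\equiv1$, since $\sigma$ is nonconstant. We call $\phi>0$ *regular* if $s$ is continuous there, in which case $\Sigma(\phi)=\{s(\phi)\}$. All but countably many points are regular.

Finally, let

$$
k=H(\infty)=\inf\{c:\sigma(c)=0\}\in(0,\infty].
$$

A threshold-linear response has $k=1/m$ and $H(\phi)=\min(\phi,k)$. Conversely, this form of $H$ with $k<\infty$ gives $\sigma(c)\ge1-c/k$ and $\sigma(k)=0$, so $\sigma$ is threshold-linear by convexity.

**Lemma 1.** *Let the risk $\lambda\ge0$ be continuous. Let $W$ solve $\dot W=H(\lambda W)$ with $W(T)=1$, and put $\Phi=\lambda W$. Then $0<W\le1$, and the least disutility is $1-W(0)$. A strategy attains it if and only if it minimizes $c+\Phi(t)\sigma(c)$ at almost every $t$.*

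*Proof.* The equation is Lipschitz in $W$, its solutions are nondecreasing, and $0$ is a solution. This gives the bounds. Integrating the derivative of $p(1-W)$ gives

$$
D=1-W(0)+\int_0^T\big[c+\Phi\,\sigma(c)-H(\Phi)\big]\,p\,dt.
$$

The bracket is nonnegative and $p>0$. ∎

At a minimizer, the exposure $u=\sigma(c)$ determines the spending through $c=H(\Phi)-u\Phi$. Write $J_i=e^{\gamma t}I_i$ and $\ell_i=e^{\gamma t}\lambda_i=\sum_j\beta_{ij}J_j$. Lemma 1 then gives the following description.

**Equilibrium Conditions.** *Nash equilibria correspond exactly to the solutions of*

$$
\dot S_i=-u_i\lambda_iS_i,\qquad \dot J_i=u_i\ell_iS_i,\qquad \dot W_i=H(\Phi_i),\qquad u_i\in\Sigma(\Phi_i), \tag{3}
$$

*where $\Phi_i=e^{-\gamma t}\ell_iW_i$, with the given initial state and $W_i(T)=1$.*

Whatever the exposures are, $J_i$ and $\ell_i$ are nondecreasing.

Let $\mathcal U$ be the set of measurable maps $[0,T]\to[0,1]^n$ with the weak $L^2$ topology. It is compact, convex and metrizable.

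**Lemma 2.** *Prescribe each $W_i$ at one end of $[0,T]$. The solution of the three differential equations in (3) depends continuously, in the uniform norm, on $u\in\mathcal U$, the parameters and the boundary data. The relation $u_i\in\Sigma(\Phi_i)$ is preserved when $u_i$ converges weakly and $\Phi_i$ converges uniformly.*

*Proof.* Along a convergent sequence of data, the solutions are bounded and equi-Lipschitz. The integrated equations are linear in $u$, so every uniform limit solves the limiting equations. Their solution is unique. Rescaling time to $[0,1]$ makes $T$ one of the parameters.

For the last claim, a weak limit lies almost everywhere between the pointwise lower and upper limits. Both belong to the interval $\Sigma(\Phi_i(t))$. ∎

## 4 Delay strategies

In this section the response is threshold-linear. Each group may have its own efficiency $m_i$, which also covers unequal infection costs. The *delay strategy with start time* $\tau$ spends nothing before $\tau$ and buys perfect protection afterwards.

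### 4.1 Equilibria

**Lemma 3.** *Let $\sigma(c)=(1-mc)^+$ with $\gamma m\le1$. Suppose that $\lambda\ge0$ is continuous and $e^{\gamma t}\lambda(t)$ is nondecreasing. The unique best response among all strategies is the delay strategy with start time*

$$
\tau=\min\Big(\{t\in[0,T]:\lambda(t)(m-T+t)\ge1\}\cup\{T\}\Big). \tag{4}
$$

*Proof.* Suppose that $t<T$ and $\Phi(t)\ge k$. Then $\dot W(t)=k>0$, so $W(t)<1$. Since $\gamma\le k$,

$$
\frac{d}{dt}\big(e^{-\gamma t}W\big)=e^{-\gamma t}(k-\gamma W)>0.
$$

Thus $\Phi=(e^{\gamma t}\lambda)(e^{-\gamma t}W)$ is strictly increasing near $t$. It follows that $\{\Phi\ge k\}$ is either empty or an interval $[t_0,T]$, with $\Phi>k$ after $t_0$.

Put $\overline W(t)=1-k(T-t)$. We have $W\ge\overline W$ everywhere, with equality on $[t_0,T]$. Therefore $\{\Phi\ge k\}=\{\lambda\overline W\ge k\}$, and the last inequality is the one in (4). By Lemma 1, the optimal spending is $0$ where $\Phi<k$ and $k$ where $\Phi>k$. ∎

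Rule (4) makes no use of the risk after $\tau$. Uniqueness follows from this fact.

**Theorem 4.** *Suppose that group $i$ has response $(1-m_ic)^+$, and that $\gamma m_i\le1$ for all $i$. For every $\beta$, $I(0)$ and $T$ there is exactly one Nash equilibrium, and it consists of delay strategies. From any initial profile, the start times of iterated best responses converge to those of the equilibrium.*

*Proof.* For $u\in\mathcal U$, let $\tau_i(u)$ be the start time (4) of group $i$ under the risk generated by $u$. By Lemma 2, a limit of best responses is a best response. As best responses are unique, $\tau_i$ is continuous.

Set $\mathcal U_0=\mathcal U$. Given $\mathcal U_r$, let $\underline\tau_i^{\,r}$ and $\overline\tau_i^{\,r}$ be the least and greatest values of $\tau_i$ on it. Let $\mathcal U_{r+1}$ consist of the profiles with $u_i=1$ before $\underline\tau_i^{\,r}$ and $u_i=0$ after $\overline\tau_i^{\,r}$, for all $i$. By induction, these sets are nonempty, compact and nested. Each $\mathcal U_r$ contains every equilibrium and every $r$th best-response iterate.

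Let $\mathcal U_\infty$ be their intersection, and let $\underline\tau_i\le\overline\tau_i$ be the limits of the bounds. By compactness and continuity, both limits are values of $\tau_i$ on $\mathcal U_\infty$.

Suppose that $\underline\tau_i<\overline\tau_i$ for some $i$, and choose such an $i$ with $\underline\tau_i$ least. All profiles in $\mathcal U_\infty$ then agree up to time $\underline\tau_i$, so they generate the same risks on $[0,\underline\tau_i]$. For one of them, the inequality in (4) first holds for group $i$ at $\underline\tau_i<T$. It does so for all of them, which gives $\overline\tau_i=\underline\tau_i$, a contradiction.

Hence $\mathcal U_\infty$ is a single profile of delay strategies, and this profile is its own best response. ∎

### 4.2 Interpretation

To find the equilibrium, integrate (1) forward and switch each group off when its inequality in (4) first holds. For one SI group with $\beta=1$, an interior distancing duration $x$ satisfies $I(T-x)=1/(m-x)$, as Olson and Reluga found. Letting members of a group play different strategies creates no further equilibria, since their best response is unique.

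The proof uses only three properties of the epidemic:

1. The risks are continuous functions of time that depend continuously, in the uniform norm, on $u\in\mathcal U$.
2. The risks up to time $t$ depend only on the exposures up to time $t$.
3. Each $e^{\gamma t}\lambda_i(t)$ is nondecreasing.

Theorem 4 therefore also holds with latent stages, and with group-specific recovery rates at most $\gamma$. It holds for SI dynamics with $\lambda_i=F_i(I_1,\dots,I_n)$, for any nonnegative, nondecreasing Lipschitz functions $F_i$. Olson and Reluga asked whether their equilibrium survives a change to another monotone risk, and within this class it does.

## 5 General Analysis

We return to an arbitrary response, shared by all groups. Choose one *focal* group and write its variables without subscripts. A *shot from* $w\ge0$ is a solution of (3) in which the focal condition $W(T)=1$ is replaced by $W(0)=w$. The other groups keep their terminal conditions. A shot *overshoots* if $W(T)>1$ and *undershoots* if $W(T)<1$. There may be several shots from the same $w$.

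A game has a *reversal* if there are $0<w_-<w_+$ such that every shot from $w_-$ overshoots and every shot from $w_+$ undershoots.

**Lemma 5.** *Every game has an equilibrium. A game with a reversal has at least three, with distinct focal disutilities. A reversal persists under small changes of $(\beta,I(0),T)$.*

*Proof.* We use the theorem of Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Suppose that all shots from $w'$ undershoot and all shots from $w''$ overshoot. Let $Z$ be the closed interval between $w'$ and $w''$, which may be in either order. Given $(u,w)\in\mathcal U\times Z$, solve the differential equations in (3) with $W(0)=w$. Assign to $(u,w)$ all pairs $(v,z)\in\mathcal U\times Z$ such that $v_i\in\Sigma(\Phi_i)$ almost everywhere for each $i$, and

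$$
z=w''\ \text{ if }W(T)<1,\qquad z=w'\ \text{ if }W(T)>1.
$$

The values are nonempty and convex, and the graph is closed by Lemma 2. A fixed point is a shot. If it undershot, it would start from $w''$, which is impossible. Likewise it cannot overshoot. It is therefore an equilibrium, with $W(0)$ strictly between $w'$ and $w''$.

Shots from $0$ undershoot and shots from $2$ overshoot, which proves existence. A reversal gives equilibria with $W(0)$ in each of $(0,w_-)$, $(w_-,w_+)$ and $(w_+,w_++2)$.

Finally, by Lemma 2, shots from $w_\pm$ in a convergent sequence of games have a subsequence converging to a shot of the limit game. The strict inequalities defining a reversal therefore persist. ∎

Groups with very low prevalence behave linearly and hardly distance. We idealize such a group as a *relay*, which obeys

$$
\dot J_i=\ell_i,\qquad J_i(0)\ge0\text{ arbitrary},
$$

and makes no decisions. Relays can supply constant and exponential terms to the $\ell_j$ of other groups. The focal group is never a relay.

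**Lemma 6.** *If a game with relays has a reversal, so does an ordinary game with the same $n$, $\sigma$, $\gamma$ and $T$.*

*Proof.* Let $d_i=\zeta>0$ for relays and $d_i=1$ otherwise. For small $\zeta$, take the ordinary game with matrix $d_i\beta_{ij}/d_j$ and initial prevalences $d_iJ_i(0)$. Its rescaled variables $\tilde J_i=J_i/d_i$ satisfy

$$
\dot{\tilde J}_i=u_iS_i\sum_j\beta_{ij}\tilde J_j,
$$

so they are bounded independently of $\zeta$. A former relay has $\Phi_i\le\lambda_i=O(\zeta)$. Hence its $u_i$ and $S_i$ tend uniformly to $1$.

As in Lemma 2, any sequence of shots from $w_\pm$ with $\zeta\to0$ has a subsequence converging to a shot of the game with relays. So the reversal holds for small $\zeta$. ∎

## 6 Proof of Non-uniqueness

We now construct a reversal in every case that Theorem 4 does not cover. We begin with the threshold-linear response. When $\gamma m>1$, risk can fall quickly enough for people to leave lock-down before the vaccine arrives. Later risk then enters their earlier decisions.

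**Lemma 7.** *If $\sigma(c)=(1-mc)^+$ and $\gamma m>1$, some game with a focal group and one relay has a reversal.*

*Proof.* Choose $\delta$ with $k<\delta<\min(\gamma,ek)$, and define $T_0$ by $1-e^{-\delta T_0}=\ln(\delta/k)$. Let $I(0)=0$ and $\ell=Y$, where the relay $Y$ obeys $\dot Y=(\gamma-\delta)Y+\eta J$ and $Y(0)=\delta$. Then

$$
\dot\lambda=-\delta\lambda+\eta I,\qquad\lambda(0)=\delta.
$$

We work on $[0,T_0+1]$ with $\eta>0$ small. Along a shot from $w>0$,

$$
\dot\Phi/\Phi\le f:=\lambda-\delta+\eta I/\lambda.
$$

Here $f(0)=0$. Since $\lambda\ge\delta e^{-\delta t}$, we have $\dot f=-\delta\lambda+O(\eta)<0$, uniformly over exposures. Thus $\Phi$ is strictly decreasing. Every shot consists of a possibly empty initial lock-down, followed by no distancing.

During the lock-down, $I=0$ and $\Phi=\delta e^{-\delta t}(w+kt)$. So for small $\tau\ge0$ there is exactly one shot from

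$$
w(\tau)=\frac k\delta\big(e^{\delta\tau}-\delta\tau\big),
$$

and its lock-down ends at $\tau$. Afterwards $\dot W=\lambda W$. Writing $\Lambda(t)=\int_0^t\lambda$, we get

$$
\ln W(T)=\ln(k/\delta)+\big(\delta\tau-1+e^{-\delta\tau}\big)+\Lambda(T). \tag{5}
$$

The identities $\dot\Lambda=\delta-\delta\Lambda+\eta\int_0^tI$ and $I+\gamma\int_0^tI=1-S$ give

$$
\Lambda(T)=1-e^{-\delta T}+\eta Q,\qquad Q=\int_0^T\!\!\int_0^te^{-\delta(T-t)-\gamma(t-r)}\big(1-S(r)\big)\,dr\,dt.
$$

We have $S=1$ on $[0,\tau]$, and the system is smooth afterwards, so $Q$ is $C^1$ in $(\tau,\eta,T)$. When $\eta=0$, $S(r)=\exp(e^{-\delta r}-e^{-\delta\tau})$ for $r>\tau$, which has a positive $\tau$-derivative. Hence $\partial_\tau Q<0$ near $(0,0,T_0)$.

Fix a small $\eta>0$, and choose $T$ near $T_0$ so that the shot from $w_-=w(0)$ has $W(T)=1$. The derivative of (5) at $\tau=0$ is $\eta\,\partial_\tau Q<0$. So the shot from $w_+=w(\tau)>w_-$ undershoots for small $\tau>0$. A slight increase of $T$ preserves this and makes the shot from $w_-$ overshoot. ∎

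The other responses are divided by the size of $\int_0^\infty\phi\,s(\phi)\,d\phi$. When this integral diverges, a lasting proportional increase in risk eventually outweighs any initial difference in $W$.

**Lemma 8.** *Let $\gamma\ge0$ and $\int_0^\infty\phi\,s(\phi)\,d\phi=\infty$. Then some game with a focal group and one relay has a reversal.*

*Proof.* Multiply time and $W$ by a large number $a$, and divide $\beta$ by $a$. System (3) keeps its form, but the recovery rate becomes $\gamma/a$ and the terminal value becomes $a$. We use these units, and write $a=\infty$ for the system without recovery on $[0,\infty)$.

Put $R=0$ if $k<\infty$, and $R=1$ if $k=\infty$. For $0<\eta\le1/2$, couple the focal group to a relay $Y$ by

$$
J(0)=1-\eta,\qquad\ell=J+\eta Y,\qquad\dot Y=R(J+Y),\qquad Y(0)=0.
$$

Shots now solve an initial value problem. Its solutions exist and continue indefinitely, because they are bounded on bounded intervals and the right side is upper semicontinuous with nonempty compact convex values (Filippov, 1988, §7).

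Fix regular points $w_-<w_+$ with $s(w_-)>s(w_+)$. Subscripts $\pm$ will denote arbitrary solutions from these points.

Put $M=2/H(1)$ and $\kappa=e^{-\gamma M}/2$. On $[0,Ma]$ we have $1/2\le J\le1/\kappa$ and $\Phi\ge\kappa W$. Hence

$$
\dot W\ge H(\kappa w_-),\qquad u(t)\le s(bt),\quad\text{where }b=\kappa H(\kappa w_-). \tag{6}
$$

In particular, $\Phi\ge1$ after a time independent of $a$. So $W$ reaches $a$ before time $Ma$ when $a$ is large. We also have the following tail estimate.

(∗) *The oscillation of $e^{-Rt}\ell(t)$ on $[t_*,Ma]$ tends to $0$ as $t_*\to\infty$, uniformly over $a$ and over solutions.*

For $R=0$, this follows from $0\le\dot\ell\le s(bt)/\kappa$ and $\int_0^\infty s=k<\infty$. For $R=1$, it follows from $e^{-t}\ell=e^{-t}J+\eta\int_0^te^{-r}J\,dr$.

*Step 1: the lower start produces the higher eventual risk.* Let $a=\infty$. Then $J=1-\eta p$, where $p(t)=\exp(-\int_0^tu\ell)$. The limit $L=\lim_{t\to\infty} e^{-Rt}\ell(t)>0$ is

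$$
L=1-\eta\,p(\infty)\quad(R=0),\qquad L=\eta\Big(1-\eta\int_0^\infty e^{-t}p\,dt\Big)\quad(R=1).
$$

As $\eta\to0$, we have $\ell\to1$ locally uniformly. So $W_\pm$ tends to the strictly increasing solution $W^0_\pm$ of $\dot W=H(W)$, and $u_\pm\to s(W_\pm^0)$ almost everywhere.

Now $s(W_-^0)\ge s(W_+^0)$, strictly for small $t$. In the limit, therefore, $p_-(t)<p_+(t)$ for all $t>0$. When $R=0$, (6) and dominated convergence extend both the convergence and the strict inequality to $t=\infty$. We can thus fix $\eta$ so small that $L_->L_+$ for every pair of solutions.

*Step 2: the lower start overtakes.* Keep $a=\infty$, and choose $q>1$ and $t_1$ with $\ell_-\ge q\ell_+$ for $t\ge t_1$. If $W_->W_+$ at some time after $t_1$, it remains so, because $H$ is nondecreasing. We show that this must happen.

Suppose instead that $\rho=W_-/W_+\le1$ for all $t\ge t_1$. Concavity of $H$ gives $\dot W_-\ge\min(1,q\rho)\dot W_+$, so

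$$
\frac{d\rho}{d\ln W_+}\ge\min\big(1-\rho,\,(q-1)\rho\big).
$$

Since $W_+\to\infty$, we get $\rho\to1$. Fix $q'\in(1,q)$. For large $t$,

$$
\dot W_--\dot W_+\ge G(\Phi_+),\qquad G(\phi):=H(q'\phi)-H(\phi).
$$

We obtain a contradiction by showing that $\int^\infty G(\Phi_+)\,dt=\infty$. Note that $\Phi_+$ increases to infinity.

If $R=0$, then $\dot\Phi=uS\Phi+\ell H(\Phi)\le2k$, because $u\Phi\le H(\Phi)$ and $\ell\le1$. The divergence follows from

$$
\int_0^\infty G(\phi)\,d\phi=(1-1/q')\int_0^\infty\phi\,s(\phi)\,d\phi=\infty.
$$

If $R=1$, then $\dot\ell\le2\ell$. So $\dot\Phi/\Phi\le2+H(\Phi)/W\le CH(\Phi)$ for a constant $C$, and

$$
C\int^\infty G(\Phi_+)\,dt\ \ge\int^\infty\frac{G(\phi)}{H(\phi)}\frac{d\phi}{\phi}\ \ge\int^\infty\big[\ln H(q'\phi)-\ln H(\phi)\big]\frac{d\phi}{\phi}.
$$

Taken up to $X$, the last integral equals $\int_X^{q'X}\ln H(\phi)\,d\phi/\phi$ minus a constant. It diverges because $H$ is unbounded.

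*Step 3: restoring recovery.* Let $T_\pm$ be the time at which $W_\pm$ reaches $a$. We claim that, for large $a$, every pair of solutions has $T_-<T_+$.

Otherwise there are pairs with $T_-\ge T_+$ and $a\to\infty$. By Lemma 2, a subsequence converges locally uniformly to a pair with $a=\infty$. Steps 1 and 2 and (∗) then give a fixed $t_*$ such that, far along the subsequence,

$$
W_+(t_*)<W_-(t_*)<a,\qquad \ell_-\ge\ell_+\ \text{ on }[t_*,Ma].
$$

Hence $W_->W_+$ on $[t_*,Ma]$, and $T_-<T_+$. This proves the claim.

Fix such an $a$. The two sets of solutions on $[0,Ma]$ are compact, and the hitting times are continuous on them by (6). So $\max T_-<\min T_+$, and any duration strictly between these numbers gives a reversal. ∎

When the integral converges, the effect of future risk on present behavior may be very weak. In that case, however, incidence falls faster than the reciprocal of risk. A chain of groups can use this to magnify any difference in behavior.

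**Lemma 9.** *Let $g:(0,\infty)\to[0,\infty)$ be positive near $0$ and continuous off a countable set, with $xg(x)\to0$ as $x\to\infty$. Let $y^->y^+\ge0$ and $\rho>1$. Some nonempty finite composition $F$ of maps $y\mapsto g(a+by)$, with $a,b>0$, satisfies $F(y^-)>\rho F(y^+)$. It can be chosen so that, in computing $F(y^\pm)$, $g$ is evaluated only at continuity points.*

*Proof.* The *contrast* of two distinct nonnegative numbers is the larger divided by the smaller, possibly $\infty$. If the contrast exceeds $r>1$, then for any $x>0$ some map $a+by$ with $a,b>0$ sends the smaller number to $x$ and the larger to $rx$.

For each $r>1$ there are continuity points $x$ and $rx$ with

$$
g(x)>r\,g(rx). \tag{7}
$$

Indeed, choose $x'$ with $g(x')>0$ such that all $r^jx'$, $j\ge0$, are continuity points. The sequence $r^jx'g(r^jx')$ starts positive and tends to $0$, so it decreases strictly at some step.

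Let $r$ be the supremum of the contrasts reachable from $(y^-,y^+)$ using continuity points. Suppose that $r$ is finite, and take $x$ from (7). For some $r'<r$ close to $r$, the point $r'x$ is a continuity point and $g(x)>r\,g(r'x)$. Some reachable pair has contrast above $r'$, so one more map gives contrast above $r$. This is a contradiction.

Some reachable pair therefore has contrast above $\rho$. By (7) with $r=\rho$, a further map keeps the contrast above $\rho$ and reverses the order. One or two such maps give the required order. ∎

**Lemma 10.** *Let $\gamma\ge0$. If $\sigma$ is not threshold-linear and $\int_0^\infty\phi\,s(\phi)\,d\phi<\infty$, some game with relays has a reversal.*

*Proof.* Here $k<\infty$. Also $\phi^2s(\phi)\to0$, since $s$ is nonincreasing. Put $T=1/(2k)$ and $g(x)=x\,s(x/2)$. This $g$ satisfies the hypotheses of Lemma 9.

*Step 1: the focal group.* As $\sigma$ is not threshold-linear, $0<s(\phi_1)<1$ at some regular point $\phi_1$. Let $\phi_0=\inf\{\phi:s(\phi)\le s(\phi_1)\}$. Then $\phi_0>0$, $H(\phi_0)<k$, and $s(\phi')>s(\phi'')$ whenever $\phi'<\phi_0<\phi''$.

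Let $\omega(w,x)$ be the value at $T$ of the solution of

$$
\dot W=H(xe^{-\gamma t}W),\qquad W(0)=w>0.
$$

It is continuous, and it tends to $w+1/2$ as $x\to\infty$. Moreover $\omega(1/2,2\phi_0)<1$, because $H(\phi_0)<k$. We can therefore choose $x_0$ slightly below $2\phi_0$, and then $w_\pm$, so that $x_0w_\pm$ are regular and

$$
1/2<w_-<\phi_0/x_0<w_+,\qquad\omega(w_+,x_0)<1.
$$

The numbers $z^\pm=x_0s(x_0w_\pm)$ satisfy $z^->z^+\ge0$. There are also $0<\alpha<A$ with

$$
\omega(w_+,x_0+y)<1\ \text{ for }0\le y\le\alpha,\qquad\omega(w_-,x_0+A)>1. \tag{8}
$$

*Step 2: the chain.* Put $y_1^\pm=\int_0^1g(b_1z^\pm\theta)\,d\theta$. As $b_1\to0$, $y_1^\pm/b_1\to z^\pm/2$. Fix $b_1>0$ with $y_1^->y_1^+$. Lemma 9 gives $N\ge2$ and $a_j,b_j>0$ such that

$$
y_j^\pm=g(a_j+b_jy_{j-1}^\pm)\quad(2\le j\le N),\qquad y_N^->(A/\alpha)\,y_N^+,
$$

with $g$ continuous at each argument. Set $b=A/y_N^-$, so that $by_N^+<\alpha$.

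The population consists of the focal group, ordinary groups $1,\dots,N$, and relays. The focal group and groups $1,\dots,N$ start uninfected. For small $\varepsilon>0$, put $t_j=\varepsilon^{N+1-j}$. The relays supply the constant $1$ and the functions

$$
K_j(t)=\exp\big[(t/t_j-1)/\varepsilon\big].
$$

The transmission matrix is specified by

$$
\ell=x_0+\frac{bJ_N}{t_N},\qquad\ell_1=\frac{b_1J}{t_1}+K_1,\qquad\ell_j=a_j+\frac{b_jJ_{j-1}}{t_{j-1}}+K_j\quad(2\le j\le N).
$$

Group $j$ reacts to its predecessor until about time $t_j$. The term $K_j$ then drives it into lock-down, which preserves the value of $J_j$ for its successor.

*Step 3: the limit.* Take any sequence of shots from $w_-$, or any sequence from $w_+$, with $\varepsilon\to0$. For $1\le j\le N$ we have $W_j\ge1-kT=1/2$. So $\Phi_j\ge\kappa\ell_j$, where now $\kappa=e^{-\gamma T}/2$. Since $\phi^2s(\phi)$ is bounded,

$$
0\le\dot J_j\le\ell_j\,s(\kappa\ell_j)\le C\min(1,1/\ell_j),
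$$

with $C$ independent of $\varepsilon$. Using $\ell_j\ge K_j$, we obtain

$$
J_j(t)\le Ct,\qquad J_j(T)-J_j(t_j)\le C\varepsilon t_j. \tag{9}
$$

For each fixed $t>0$, $K_j(t)\to\infty$, and so $\dot W_j(t)\to k$. Hence $W_j\to1/2$ uniformly on $[0,t_N]$. Also $S_j\ge1-J_j$, so $S_j\to1$ uniformly.

On $[0,t_1]$, (9) gives $J_N/t_N\le C\varepsilon^{N-1}\to0$. The focal potential thus tends to the regular point $x_0w_\pm$, uniformly on this interval. Therefore $J(\theta t_1)/t_1\to z^\pm\theta$ for $\theta\in(0,1)$.

For such $\theta$, $K_j(\theta t_j)\to0$. So $\ell_1(\theta t_1)\to b_1z^\pm\theta$, and $\dot J_1(\theta t_1)\to g(b_1z^\pm\theta)$ for almost every $\theta$. Bounded convergence and (9) prove the case $j=1$ of

$$
J_j/t_j\to y_j^\pm\quad\text{uniformly on }[t_j,T]. \tag{10}
$$

Suppose that (10) holds for $j-1$. Since $\theta t_j\ge t_{j-1}$ for small $\varepsilon$, we have $\ell_j(\theta t_j)\to a_j+b_jy_{j-1}^\pm$. This is a continuity point of $g$, so $\dot J_j(\theta t_j)\to y_j^\pm$ for almost every $\theta$. Bounded convergence and (9) give (10) for $j$.

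Finally, $\ell$ is uniformly bounded by (9), and it tends to $x_0+by_N^\pm$ at every $t>0$. Gronwall's inequality gives

$$
W(T)\to\omega(w_\pm,\,x_0+by_N^\pm).
$$

By (8), this limit exceeds $1$ for $w_-$ and is below $1$ for $w_+$. The sequence of shots was arbitrary, so every sufficiently small $\varepsilon$ gives a reversal. ∎

The three constructions complete the classification.

**Theorem 11.** *Fix a response $\sigma$, shared by all groups, and a recovery rate $\gamma\ge0$. The following are equivalent.*

1. *The game (1)–(2) has exactly one Nash equilibrium for every $n$, $\beta$, $I(0)$ and $T$.*
2. *$\sigma(c)=(1-mc)^+$ for some $m>0$ with $\gamma m\le1$.*

*If the second condition fails, then for some $n$ there is a nonempty open set of data $(\beta,I(0),T)$, with all entries positive, on which the game has at least three equilibria. These give distinct disutilities to one of the groups. One may take $n=2$ if $\sigma$ is threshold-linear or never zero.*

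*Proof.* Theorem 4 shows that the second condition implies the first. If the second fails, one of Lemmas 7, 8 and 10 gives a game with relays that has a reversal. Lemma 6 removes the relays. By Lemma 5, all nearby games have at least three equilibria, and they include an open set with positive entries.

If $\sigma$ is never zero, then $\int_0^\infty s=k=\infty$, so Lemma 8 applies. Lemmas 7 and 8 use two groups. ∎

**Corollary 12.** *For every $\gamma\ge0$ and $m>0$, each of the responses $1/(1+mc)$, $e^{-mc}$ and $\max(1-mc,b)$ with $0<b<1$ admits a two-group game with at least three equilibria.*

## 7 Discussion

The two halves of Theorem 11 have a common explanation. With a threshold-linear response and $\gamma m\le1$, a person who begins distancing is fully protected until the vaccine arrives. Later prevalence cannot affect the decision to begin, so expectations about it cannot fulfil themselves. In every other case, a person on the margin of distancing more can remain exposed to later risk. However weak that dependence is, some transmission matrix magnifies it enough to support several equilibria.

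Olson and Reluga proposed to reach general convex responses by approximation from piecewise-linear ones, and expected uniqueness for $\max(1-mc,b)$. Their proposal concerns a single group. Corollary 12 shows that uniqueness for this response fails with two groups, however small the leak $b>0$. We do not classify one-group games. However, when $k<\infty$ the relay in Lemma 8 is identically zero and can be deleted. The response $((1-mc)^+)^2$ has $s(\phi)=(2m\phi)^{-2}$ for large $\phi$, so it admits three equilibria even in a well-mixed SI population.

Theorem 11 concerns guarantees that hold for all transmission matrices. Our examples use large or very unequal transmission rates, and the number of groups in Lemma 10 depends on $\sigma$ and $\gamma$. They do not show that any particular fitted model has several equilibria. They do show that a uniqueness theorem outside the stated case must restrict the population or the duration. Appendix B gives one such theorem.

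Discounting, infinite horizons and distancing by infected people lie outside our model. We do not know whether a fixed number of groups suffices for every response.

## Appendix A: ESS Proof

Olson and Reluga define an ESS by a best-response condition and an invasion condition, and verify both among delay strategies. Both hold among all strategies.

**Theorem 13.** *Let $n=1$, $\gamma=0$, $\beta>0$, $I(0)>0$ and $\sigma(c)=(1-mc)^+$. If $c^*$ is the equilibrium, then every strategy $c\ne c^*$ satisfies*

$$
D(c^*,c^*)<D(c,c^*),\qquad D(c^*,c)\le D(c^*,c^*)<D(c,c).
$$

*Thus $c^*$ is a global ESS and the unique social optimum.*

*Proof.* The first inequality follows from Lemma 3. Let $\tau^*$ be the equilibrium start time. Let $\lambda^0$ be the risk when nobody distances, and put $P(t)=\exp(-\int_0^t\lambda^0)$. Against $\lambda^0$, the delay strategy with start time $\tau$ costs

$$
E(\tau)=1-\big(1-k(T-\tau)\big)P(\tau).
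$$

The equilibrium risk equals $\lambda^0$ on $[0,\tau^*]$. By (4), $c^*$ is therefore also the unique best response to $\lambda^0$. So $\tau^*$ is the unique minimizer of $E$, and $E(\tau^*)=D(c^*,c^*)$.

Now let the population play $c$. Put $u=\sigma(c)$ and $\theta(t)=\int_0^tu$. The risk is $\lambda^0(\theta(t))\le\lambda^0(t)$. Since $1-k(T-\tau^*)>0$ by (4), lowering the risk can only lower the disutility of $c^*$. Hence $D(c^*,c)\le E(\tau^*)$.

A person playing $c$ is still susceptible at time $t$ with probability $P(\theta(t))$. Using $c\ge k(1-u)$,

$$
D(c,c)=1-P(\theta(T))+\int_0^Tc\,P(\theta(t))\,dt\ \ge\ E(\theta(T))\ \ge\ E(\tau^*).
$$

As $P$ is strictly decreasing, equality requires $\theta(T)=\tau^*$, $c=k(1-u)$, and $u=1$ almost everywhere on $\{\theta(t)<\tau^*\}$. These conditions force $c=c^*$. ∎

## Appendix B: Uniqueness for Moderate Losses

The next result covers $1/(1+mc)$ and $e^{-mc}$. Its proof adapts the standard ratio argument for monotone concave operators (Krasnosel'skii, 1964).

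**Theorem 14.** *Let $\gamma=0$, let $\sigma$ be positive and log-convex, and let $I_i(0)>0$ for all $i$. For every $\beta$ and $T$, at most one equilibrium has $D_i\le1-1/e$ for all $i$. In particular, the equilibrium is unique if, without distancing, each susceptible has probability at most $1-1/e$ of infection by time $T$.*

*Proof.* We first show that $\Sigma$ is single-valued and $\phi\,s(\phi)$ is nondecreasing. Let $c$ and $c'$ be minimizers at potentials $0<\phi\le\phi'$. It suffices to show that $\phi\,\sigma(c)\le\phi'\sigma(c')$. This is clear if $c\ge c'$. If $c<c'$, write $\psi=-(\ln\sigma)'$, with one-sided values. Optimality gives

$$
\phi\,\sigma(c)\,\psi(c+)\le1\le\phi'\sigma(c')\,\psi(c'-).
$$

Thus $\psi(c'-)>0$, and log-convexity gives $\psi(c'-)\le\psi(c+)$. The inequality follows.

Next, Lemma 1 on $[t,T]$ gives

$$
W(t)=\max_c\Big\{p(T)-\int_t^Tc\,p\Big\},\qquad p(t)=1.
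$$

Multiplying the risk by $1+h$, with $h>0$, replaces $p$ by $p^{1+h}$, and $0\le p-p^{1+h}\le hp\ln(1/p)\le h/e$. So $W(t)$ falls by at most $h/e$. Repeating this in small steps, we see that multiplying the risk by $q>1$ lowers $W(t)$ by at most $(\ln q)/e$. By comparison for its differential equation, $W$ is also nonincreasing in the risk.

Now take two equilibria with all $D_i\le1-1/e$, and mark the second by primes. Then $W_i,W_i'\ge1/e$ throughout. Let $q$ be the maximum of $I_i'/I_i$ and $I_i/I_i'$ over all groups and times, and suppose that $q>1$. Since $\lambda_i'\le q\lambda_i$,

$$
W_i\le W_i'+(\ln q)/e\le qW_i'.
$$

The monotonicity of $\phi\,s(\phi)$, and then that of $s$, give

$$
u_i'\lambda_i'=\lambda_i'\,s(\lambda_i'W_i')\le q\lambda_i\,s(q\lambda_iW_i')\le q\lambda_i\,s(\lambda_iW_i)=q\,u_i\lambda_i.
$$

We have $I_i(t)=f_i(\int_0^tu_i\lambda_i)$, where $f_i(X)=1-S_i(0)e^{-X}$ is nondecreasing and concave with $f_i(0)>0$. Hence $I_i'<qI_i$ on $[0,T]$. By symmetry $I_i<qI_i'$, which contradicts the definition of $q$. So $q=1$, the risks agree, and the equilibria coincide.

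For the last statement, distancing cannot raise any prevalence under SI dynamics, by comparison for cooperative systems. In any equilibrium, a person who spends nothing therefore loses at most $1-1/e$, so $D_i\le1-1/e$. Existence follows from Lemma 5. ∎
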